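# Exact Optimality of the Rate 1/2 in Symmetry Preserving Matrix Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let σ(A) be the ratio of the largest to the smallest row ∞-norm of a symmetric n × n matrix A. In k sweeps, the iteration of Ruiz, studied by Knight, Ruiz and Uçar, reduces this ratio to at most $\sigma(A)^{2^{-k}}$. We show that, for large n and $k\le\frac13\log\log n$, no randomized symmetry preserving algorithm with near-linear memory has a better guarantee after k passes over adversarially ordered entries. The lower bound equals the guarantee, with no loss of a constant or of a pass. It also holds, for n large in terms of k, for parallel algorithms that hold entire rows and make k sweeps of unlimited communication between neighboring rows. When the logarithms of the entries have O(log n) bits, we deduce that exact symmetric scaling with near-linear memory takes Θ(log log n) passes, against two for unsymmetric scaling.

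**Key-words:** Matrix scaling, equilibration, lower bounds, streaming algorithms

## 1 Introduction

Equilibrating a real symmetric matrix A without zero rows means finding a positive diagonal matrix D such that the rows of DAD have equal ∞-norms. We measure the distance from this goal by the *spread*

$$\sigma(A)=\frac{\max_i\|r_i\|_\infty}{\min_i\|r_i\|_\infty},$$

where $r_i$ is the ith row. We ask how far the spread can be reduced in k sweeps over the nonzeros.

Without the symmetry requirement two sweeps suffice, one to normalize the rows and one to normalize the columns. With it, there are the direct methods of Bunch [7] and of Rothblum, Schneider and Schneider [15]. Bunch's method needs the rows one after another. The iteration of Ruiz [16] and of Knight, Ruiz and Uçar [12] can instead read the entries in any order, and it has been implemented for entries distributed over many processors [2]. Its iterates satisfy

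$$\sigma(A^{(k)})\le\sigma(A)^{2^{-k}}.\tag{1}$$

A 2 × 2 example in [12, Section 2.2] shows that the rate 1/2 is sharp for this iteration. The example leaves open whether extrapolation, randomization or a different method could do better. The lower bounds for scaling that we know of treat other questions, such as the iteration count of the Sinkhorn–Knopp method [11] or quantum queries for scaling to prescribed row and column sums [9].

We prove that (1) is the best possible worst-case guarantee in three models, each of which contains the iteration.

- The algorithm is deterministic and sees only the row norms of k symmetric scalings of its choice. Matrices of order k + 2 suffice (Proposition 1).
- The algorithm is randomized and makes k passes over adversarially ordered entries, with slightly fewer than $n^{1+1/(2^k-1)}$ bits of memory. Here n is large and $k\le\frac13\log\log n$ (Theorem 1).
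- The algorithm is randomized, and each scaling factor depends on the rows within distance k − 1 and on a limited amount of global information. Here k may grow like $\sqrt{\log n/\log\log n}$ (Theorem 2).

The graph constructions come from lower bounds for maximal independent sets. Theorem 1 uses the hierarchical embedding of Assadi, Konrad, Naidu and Sundaresan [5], and inherits its memory exponent. Theorem 2 follows the approach of Kuhn, Moscibroda and Wattenhofer [13], as adapted by Balliu, Ghaffari, Kuhn and Olivetti [6]. Those bounds do not apply directly, since an adjacency matrix without zero rows is already equilibrated. Our contribution is a layered choice of entries for which each layer costs one sweep and exactly one square root.

The paper is organized as follows. Section 2 introduces the layers on a small example. Sections 3 and 4 contain the two main lower bounds. In Section 5, we give an exact multi-pass version of Bunch's algorithm and discuss other norms. Section 6 concludes, and Appendix A proves a general entropy bound used in Section 3.

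## 2 The iteration and a small example

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. One step of the iteration replaces $a_{ij}$ by $a_{ij}/\sqrt{\|r_i\|_\infty\|r_j\|_\infty}$. All new entries have modulus at most 1. If $|a_{ij}|=\|r_i\|_\infty$, the new modulus is $\sqrt{\|r_i\|_\infty/\|r_j\|_\infty}\ge\sigma(A)^{-1/2}$. This argument, which is that of [12], proves (1).

There is no loss in considering a single scaling matrix. Indeed, if A and DAE are both symmetric, then $DAE=(DE)^{1/2}A(DE)^{1/2}$.

### 2.1 Logarithmic form

Fix $\rho>1$ and $k\ge1$. Write $|a_{ij}|=\rho^{w_{ij}}$ and $D=\operatorname{diag}(\rho^{-y_i})$. We call $w_{ij}$ the *weight* of the entry, zero entries having weight $-\infty$. The off-diagonal nonzeros are the edges of a weighted graph.

All our hard matrices have $\sigma(A)=\rho$. Call D *successful* if $\sigma(DAD)<\rho^{2^{-k}}$. Adding a constant to y does not affect success. We say that y is *normalized* if the largest modulus in DAD is 1, in which case

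$$y_i+y_j\ge w_{ij}\quad\text{for all } i,j.\tag{2}$$

Put $\theta_\ell=2^{1-\ell}$, so that $2\theta_{\ell+1}=\theta_\ell$ and $\theta_{k+1}=2^{-k}$.

**Lemma 1.** *Let D be successful and y normalized.*

1. *Every edge of weight $2\theta_\ell$ has an end i with $y_i\ge\theta_\ell$.*
2. *If i is such that $y_j\ge w_{ij}$ for all j, then $y_i<\theta_{k+1}$.*

*Proof.* The first point follows from (2). For the second, success gives an index j with $y_i+y_j<w_{ij}+2^{-k}$. □

### 2.2 Algorithms that use only row norms

The following result covers relaxation, momentum and extrapolation schemes built from the row norms of the iterates.

**Proposition 1.** *Suppose that a deterministic algorithm accesses A only by requesting the row ∞-norms of XAX for k adaptively chosen positive diagonal matrices X. Then there is a positive symmetric matrix A of order k + 2 with $\sigma(A)=\rho$ for which the output satisfies $\sigma(DAD)\ge\rho^{2^{-k}}$.*

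*Proof.* The indices will receive distinct levels $1,\dots,k+2$. The entry between levels $\ell<\ell'$ has weight $\theta_\ell$. The diagonal weight is $2\theta_\ell$ at level $\ell\le k+1$, and 0 at level k + 2. Thus $\sigma(A)=\rho$.

When request t is made, with $X=\operatorname{diag}(\rho^{-x_i})$, assign level t to an unassigned index v that minimizes $x_v$. If i and j are still unassigned, possibly with i = j, then

$$w_{ij}-x_j\le2\theta_{t+1}-x_v=w_{iv}-x_v.$$

The answer therefore does not depend on later assignments.

Two indices remain when y is returned. Name them u and v with $y_u\le y_v$, and give them levels k + 1 and k + 2, respectively. Suppose that D is successful, and normalize y. By (2) on the diagonal, y is at least $\theta_\ell$ at level $\ell\le k+1$, and $y_v\ge0$. Lemma 1 gives $y_v<\theta_{k+1}\le y_u$, a contradiction. □

An algorithm that reads the diagonal solves this example at once. In the next two sections, the diagonal entries are replaced by graphs whose effect cannot be discovered so quickly.

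## 3 Algorithms with limited memory

### 3.1 Statement of the result

A *k-pass algorithm* reads the list of nonzeros k times, in an order fixed by an adversary. It keeps s bits between consecutive entries, and computes D from its final memory.

In a *k-round protocol*, the nonzeros are distributed among processors. In each round, the processors broadcast one message of s bits each, in a fixed order. The matrix D is computed from the messages.

In both models, computation is unrestricted, shared random bits are free, and n, k and ρ are known. If the weights are fixed-point numbers of O(log n) bits, then k steps of the iteration fit either model with $s=O(n(\log n+k))$. Our hard matrices have weights of this kind. Define

$$\delta=\frac1{2^k-1},\qquad s(n,k)=n^{1+\delta}\,2^{-20k^2\sqrt{\log n}}.$$

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le\frac13\log\log n$ and $\rho>1$. Consider a randomized k-pass algorithm, or a randomized k-round protocol with k + 1 processors, with $s\le s(n,k)$. Then there are a nonnegative, symmetric, fully indecomposable matrix A of order n with $\sigma(A)=\rho$, and an ordering or distribution of its entries, for which*

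$$\sigma(DAD)\ge\sigma(A)^{2^{-k}}$$

*with probability at least 9/10.*

In this range of k, we have $\log(s(n,k)/n)\ge\frac12(\log n)^{2/3}$ for large n. The theorem thus covers every memory bound of the form $n\log^{O(1)}n$.

Processors can simulate a pass by broadcasting the memory in turn, so it suffices to treat protocols. We shall construct a random input on which every deterministic protocol succeeds with probability at most 1/10. Averaging over the random bits then gives the theorem. Number the processors so that they speak in the order $k+1,k,\dots,1$.

### 3.2 A tree of pointers

For $1\le\ell\le k$, let $T_\ell$ and $S_\ell$ be sets of sizes $q_\ell$ and $p_\ell$. Consider the tree of depth k in which a node v of depth $\ell-1$ has the children $(v,t,a)$, with $t\in T_\ell$ and $a\in S_\ell$.

Processor $\ell\le k$ holds a pointer $X_\ell(v)\in T_\ell$ for every node v of depth $\ell-1$. Processor k + 1 holds a bit $X_{k+1}(v)$ for every leaf. All these values are independent and uniform.

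The root is *selected*. A child $(v,t,a)$ of depth ℓ is selected if v is selected and $t=X_\ell(v)$. Put

$$P=p_1\cdots p_k,\qquad M=\min_{1\le\ell\le k}p_1\cdots p_\ell\,q_\ell.$$

There are P selected leaves, one for each element of $S_1\times\dots\times S_k$. Let $B\in\{0,1\}^P$ list their bits. The next lemma, in which H denotes entropy, is proved in Appendix A.

**Lemma 2.** *If a deterministic k-round protocol has a transcript Π of C bits, then*

$$H(B\mid\Pi,X_1,\dots,X_k)\ge\bigl(1-k\sqrt{C/M}\bigr)P.$$

### 3.3 The matrices

We now put weights on a version of the embedding of [5]. The device of joining two copies of a graph goes back to [4, 8], and the use of points on a sphere goes back to Behrend.

Given integers d and $m_1,\dots,m_k$, let $T_\ell=[m_\ell]^d$. Let $S_\ell$ be a largest subset of $T_\ell$ whose elements have the same Euclidean length. There are at most $dm_\ell^2$ possible lengths, so

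$$p_\ell\ge q_\ell^{1-2/d}/d.\tag{3}$$

Define vertex sets by

$$U_{k+1}=\{0,1\},\qquad U_\ell=\{0,1\}\times[2^{k+1}m_\ell]^d\times U_{\ell+1}.$$

A vertex $u\in U_\ell$ has $k+2-\ell$ coordinates from the factors {0, 1}. Its *color* $\chi(u)$ is one plus the integer with these binary digits. For $\ell\ge2$ it is at most $2^k$. Hence, for $e\in\{0,1\}$, $t\in T_\ell$ and $a\in S_\ell$, we have an injection

$$\varphi_{e,t,a}:U_{\ell+1}\to U_\ell,\qquad\varphi_{e,t,a}(u)=(e,\;t+\chi(u)a,\;u).$$

To each node v of depth $\ell-1$ we attach a weighted graph G(v) on $U_\ell$. For a leaf, G(v) has one edge of weight $2\theta_{k+1}$ if $X_{k+1}(v)=1$, and no edge otherwise.

For $\ell\le k$, put $\tau=X_\ell(v)$. Let $O_e$ consist of the vertices of $U_\ell$ with first coordinate e that lie in none of the sets $\varphi_{e,\tau,a}(U_{\ell+1})$, $a\in S_\ell$. The graph G(v) consists of

- the copies $\varphi_{e,t,a}(G(v,t,a))$, for all e, t and a;
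- all edges between $O_0$ and $O_1$, with weight $2\theta_\ell$.

By induction, every edge of G(v) joins different colors and has weight at most $2\theta_\ell$.

**Lemma 3.** *No pair of vertices receives two edges. Moreover, for $a\in S_\ell$, an edge of G(v) with an end in $\varphi_{e,\tau,a}(U_{\ell+1})$ either belongs to $\varphi_{e,\tau,a}(G(v,\tau,a))$, or has weight at most $\theta_\ell$ and its other end in $O_e$.*

*Proof.* Consider an edge $\varphi_{e,t,a}(\{u,u'\})$, with $i=\chi(u)<j=\chi(u')$. Suppose that its ends lie in the images of $\varphi_{e,t',a'}$ and $\varphi_{e,t',a''}$, respectively. Then

$$t+ia=t'+ia',\qquad t+ja=t'+ja'',$$

so that $ja''=(j-i)a+ia'$. The three vectors have equal length. Strict convexity gives $a=a'=a''$, and hence $t=t'$.

The case $a'=a''$ shows that distinct copies share no edge. The edges between $O_0$ and $O_1$ lie in no copy, which proves the first statement.

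An edge as in the second statement lies in some copy with first coordinate e, so its weight is at most $2\theta_{\ell+1}=\theta_\ell$. If its other end is outside $O_e$, the case $t'=\tau$ identifies that copy. □

For $n>|U_1|$, index A by $U_1$ and by $n-|U_1|$ further indices, one of which is called o. The nonzeros are positive. They are the edges of G(root), together with the entries of weights

$$w_{oo}=2,\qquad w_{oi}=w_{io}=1,\qquad w_{ii}=0\qquad(i\ne o).$$

The matrix is irreducible with a positive diagonal, hence fully indecomposable. The largest weight in each row is 1 or 2, and both values occur. Thus $\sigma(A)=\rho$.

The maps φ do not depend on the input, so the edges of G(root) of weight $2\theta_\ell$ depend only on $X_\ell$. We give these entries to processor ℓ, and the fixed entries to processor 1.

### 3.4 Proof of the lower bound

**Lemma 4.** *From D and $X_1,\dots,X_k$ one can compute a number z(v) for every selected leaf v, with the following property. If D is successful, then $z(v)>z(v')$ whenever $X_{k+1}(v)=1$ and $X_{k+1}(v')=0$.*

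*Proof.* Let $v_0,\dots,v_k=v$ be the path from the root, with $v_\ell=(v_{\ell-1},\tau_\ell,a_\ell)$. We define injections $\psi_\ell:U_\ell\to U_1$, starting from the identity $\psi_1$.

Given $\psi_\ell$, take the sets $O_0$ and $O_1$ of the node $v_{\ell-1}$. Choose e to maximize the minimum of y on $\psi_\ell(O_e)$, with e = 0 in case of a tie, and put $\psi_{\ell+1}=\psi_\ell\circ\varphi_{e,\tau_\ell,a_\ell}$. Finally, set

$$z(v)=y_{\psi_{k+1}(0)}+y_{\psi_{k+1}(1)}.$$

Adding a constant to y changes none of the choices and shifts all the values z(v) equally. We may therefore assume that y is normalized. We claim the following for $1\le\ell\le k+1$.

$(I_\ell)$ The weighted graph $\psi_\ell(G(v_{\ell-1}))$ is a subgraph of the graph of A. Every pair (i, j) with $i\in\psi_\ell(U_\ell)$ that is not an edge of this subgraph satisfies $y_j\ge w_{ij}$.

Statement $(I_1)$ holds because (2) gives $y_o\ge1$ and $y_i\ge0$. Assume $(I_\ell)$. All pairs between $\psi_\ell(O_0)$ and $\psi_\ell(O_1)$ are edges of weight $2\theta_\ell$. By Lemma 1, the two sets cannot both contain a vertex with $y_i<\theta_\ell$. Hence $y\ge\theta_\ell$ throughout the chosen set $\psi_\ell(O_e)$, and Lemma 3 yields $(I_{\ell+1})$.

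If $X_{k+1}(v)=1$, then $(I_{k+1})$ and (2) give $z(v)\ge2\theta_{k+1}$. If $X_{k+1}(v)=0$, the second point of Lemma 1 applies to both vertices, and $z(v)<2\theta_{k+1}$. □

*Proof of Theorem 1.* Let γ be the success probability of a deterministic protocol. The transcript determines D. By Lemma 4, the variables $\Pi,X_1,\dots,X_k$ thus determine a list of at most P + 1 vectors, obtained by thresholding z, which contains B in case of success. Conditioning on whether the protocol succeeds gives

$$H(B\mid\Pi,X_1,\dots,X_k)\le1+\log(P+1)+(1-\gamma)P.$$

With Lemma 2, we obtain

$$\gamma\le k\sqrt{C/M}+\frac{1+\log(P+1)}P,\qquad C\le k(k+1)\,s(n,k).\tag{4}$$

It remains to choose the parameters. Put $L=\log n$, so that $2^k\le L^{1/3}$. The estimates below hold for large n, uniformly in k. Take $d=\lceil\sqrt L\rceil$ and $m_\ell=m^{2^{k-\ell}}$. Then $|U_1|=QN$, where

$$N=q_1\cdots q_k=m^{d(2^k-1)},\qquad\log Q=(k+1)(kd+1)\le8k^2\sqrt L.$$

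Let m be the largest integer with $QN<n$. Maximality gives $n\le Q(m+1)^{d(2^k-1)}$, and so $\log(m+1)\ge\frac12L^{1/6}$. In particular $m\ge d2^k$, whence

$$n\le QN(1+1/m)^{d2^k}\le3QN.$$

For every ℓ we have $(q_1\cdots q_\ell)\,q_\ell=m^{d2^k}=N^{1+\delta}$. From (3),

$$M\ge d^{-k}N^{1+\delta-2/d}\ge d^{-k}\,2^{-2\sqrt L}\,(3Q)^{-2}\,n^{1+\delta}\ge2^{-19k^2\sqrt L}\,n^{1+\delta}.$$

Similarly, $P\ge d^{-k}N^{1-2/d}=n^{1-o(1)}$. The first term in (4) is at most $k(k+1)2^{-k^2\sqrt L/2}$. Both terms tend to zero uniformly in k, so $\gamma\le1/10$ for large n. □

## 4 Algorithms with local communication

### 4.1 Statement of the result

We now let each processor hold an entire row, with no limit on memory or message size. An algorithm is *k-local with b bits of advice* if $y_i$ is a function of

- the index i and the rows, with their row and column indices, within distance k − 1 of i in the graph of A;
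- a shared random string;
- a shared string of b bits, which may depend arbitrarily on the input and on the random string.

The first k steps of the iteration are k-local without advice. The advice can carry the results of global operations, such as inner products and step lengths.

**Theorem 2.** *For every $k\ge1$ there is an integer $n_k\le2^{O(k^2\log(k+1))}$ with the following property. For $n\ge n_k$ and $\rho>1$, there is a nonnegative symmetric matrix A of order n with $\sigma(A)=\rho$ such that every k-local algorithm with b bits of advice, applied to a uniformly random symmetric permutation of A, attains a spread below $\rho^{2^{-k}}$ with probability at most*

$$2^b\,(2/3)^{\lfloor n/n_k\rfloor}.$$

For instance, this probability tends to zero if $b\le\sqrt n$ and $k\le c\sqrt{\log n/\log\log n}$, for a small absolute constant c > 0.

### 4.2 The graph

The *view* of a vertex is the rooted weighted graph formed by the nonzeros of the rows within distance k − 1, without the indices. Put

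$$\beta=(10(k+1))^4,\qquad\mu_\ell=\beta^{k+1-\ell},\qquad\alpha_\ell=\frac1{20k^2\mu_\ell}\qquad(0\le\ell\le k+1).$$

**Lemma 5.** *There is a nonnegative symmetric matrix of spread ρ whose indices form levels $V_1,\dots,V_{k+2}$ of equal size $N\le2^{O(k^2\log(k+1))}$. All but at most $\alpha_1N$ of the indices, which we call regular, have zero diagonal entries, and the following hold.*

*(P1) For $\ell\le k+1$, any $\alpha_\ell N$ regular vertices of $V_\ell$ span an edge of weight $2\theta_\ell$.*

*(P2) Every edge at a vertex of $V_{k+2}$ leads to some $V_\ell$ with $\ell\le k$, and has weight at most $\theta_\ell$. Each vertex of $V_\ell$ has at most $k\mu_\ell$ neighbors in $V_{k+2}$.*

*(P3) All regular vertices of $V_{k+1}\cup V_{k+2}$ have isomorphic views.*

*Proof.* For $1\le j\le k+1$, we prescribe a symmetric array $c_j$. A vertex of $V_\ell$ is to have $c_j(\ell,\ell')$ edges of weight $2\theta_j$ leading to $V_{\ell'}$.

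The only nonzero value of $c_1$ is $c_1(1,1)=\mu_0$. For $j\ge2$ and $\ell<\ell'$, let

$$c_j(\ell,\ell')=\begin{cases}\mu_\ell&\text{if }\ell\le j-1\text{ and }\ell'\ge\ell+2,\\0&\text{otherwise.}\end{cases}$$

Set $c_j(1,1)=0$. For $\ell\ge2$, choose $c_j(\ell,\ell)$ so that row ℓ sums to $\mu_1+\dots+\mu_{j-1}$. This diagonal value is 0 for $\ell>j$ and $\mu_{j-1}$ for $\ell=j$. For $2\le\ell<j$ it is at least $\mu_{\ell-1}-k\mu_\ell\ge0$. All degrees are at most $\Delta=2\mu_0$.

Realize these numbers by independent uniform perfect matchings, between levels and within levels, with $N=32(k+2)\Delta^{3k}/\alpha_1$. Property (P2) holds by construction.

*Independent sets.* Write $\alpha=\alpha_\ell$, and fix $I\subset V_\ell$ of size αN. Exposing the partners of its elements one at a time shows that a uniform perfect matching of $V_\ell$ has no edge inside I with probability at most

$$\exp\bigl(-|I|(|I|-1)/(2N)\bigr)\le\exp(-\alpha^2N/4).$$

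There are $\mu_{\ell-1}$ such matchings of weight $2\theta_\ell$, and

$$\mu_{\ell-1}\alpha=\frac\beta{20k^2}\ge500(k+1)^2\ge8(k+1)\ln\beta\ge8\ln(e/\alpha).$$

There are at most $(e/\alpha)^{\alpha N}$ choices of I. The probability that some such set, in some level $\ell\le k+1$, spans no edge of weight $2\theta_\ell$ is therefore at most $(k+2)e^{-\alpha_1N}<1/2$.

*Short cycles.* A walk that follows a prescribed sequence of at most 2k matchings closes a cycle at its last step with probability at most 2/N. The expected number of cycles of length at most 2k, including double edges, is thus at most $4(k+2)\Delta^{2k}$. We can therefore fix an outcome with at most twice this number of such cycles, in which every set I above spans an edge of the required weight.

Delete one edge from each short cycle, and give its ends diagonal weight 1. Call a vertex regular if, before the deletions, it was at distance more than k from all these ends. At most $32(k+2)\Delta^{3k}=\alpha_1N$ vertices are irregular, and (P1) holds. The largest weight in each row is 1 or 2, and both values occur, so the spread is ρ.

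*Views.* Let $W_t(\ell)$ be the weighted tree of all walks of length at most t from a vertex of $V_\ell$, before the deletions. The root of $W_{t+1}(\ell)$ carries $c_j(\ell,\ell')$ copies of $W_t(\ell')$, attached by edges of weight $2\theta_j$.

We claim that $W_t(\ell)$ is the same for all $\ell\ge t+1$. This is clear for t = 0. For $\ell\ge t+2$, neither the numbers $c_j(\ell,\ell')$ with $\ell'\le t$ nor the row sums of $c_j$ depend on ℓ. The remaining subtrees have $\ell'\ge t+1$, and are isomorphic by induction. This proves the claim, so $W_k(k+1)=W_k(k+2)$.

The tree of all walks determines the tree of non-backtracking walks, a standard fact in the theory of graph covers (see [3]). Indeed, work down from the root. At each other node, delete one child attached with the weight of the parent edge, whose subtree is a truncation of the parent's original subtree. The choice among isomorphic candidates is immaterial.

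The view of a regular vertex contains no cycle, so it is this non-backtracking tree. Property (P3) follows. □

### 4.3 Proof of the lower bound

*Proof of Theorem 2.* A *block* is the direct sum of two copies of the matrix of Lemma 5. It has order $n_k=2(k+2)N$. Let A be the direct sum of $\lfloor n/n_k\rfloor$ blocks and a matrix ρI of the remaining order.

Within a block, consider the pairs (u, v) of regular vertices with u in level k + 1 of the first copy and v in level k + 2 of the second. Call the block *separated* if $y_u>y_v$ for at least $\frac34N^2$ such pairs.

We first show that a successful scaling separates every block. Normalize y, and call $i\in V_\ell$, $\ell\le k+1$, *low* if $y_i<\theta_\ell$. By Lemma 1 and (P1), in each copy $V_\ell$ has fewer than $\alpha_\ell N$ regular low vertices, and at most $2\alpha_\ell N$ low vertices in all. In particular, at least 0.9N vertices $u\in V_{k+1}$ are regular with $y_u\ge\theta_{k+1}$.

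By (P2), the number of vertices of $V_{k+2}$ with a low neighbor is at most

$$\sum_{\ell=1}^k k\mu_\ell\cdot2\alpha_\ell N=N/10.$$

Hence at least 0.85N vertices $v\in V_{k+2}$ are regular and have no low neighbor. For these, (P2) and Lemma 1 give $y_v<\theta_{k+1}$. Since $0.9\cdot0.85>3/4$, the block is separated.

Now fix the random string, a candidate advice string, and the set of indices assigned to each block. The numberings within the blocks are independent and uniform. The outputs in a block depend only on its own numbering.

For a pair (u, v) as above, the two views are disjoint and, by (P3), isomorphic. Exchanging their indices along an isomorphism preserves the distribution and exchanges $y_u$ and $y_v$. Thus $\Pr(y_u>y_v)\le1/2$. By Markov's inequality, a block is separated with probability at most 2/3. Independence and a union bound over the $2^b$ advice strings complete the proof. □

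## 5 Comparisons and extensions

### 5.1 Comparison with Bunch's algorithm

We show that the range $k=O(\log\log n)$ in Theorem 1 has the right order. To this end, we run Bunch's algorithm in random order and in blocks of increasing size. The block schedule is that of Ahn, Cormode, Guha, McGregor and Wirth [1] for greedy independent sets.

**Theorem 3.** *Suppose that the finite weights are fixed-point numbers of O(log n) bits. For every $k\ge1$, there is a randomized algorithm that makes 2k passes over the entries, in any order, uses $O(kn^{1+\delta}\log n)$ bits, and with probability at least 9/10 returns D such that every row of DAD has ∞-norm 1.*

*Proof.* We first describe a sequential procedure. Let ω be one less than half the smallest finite weight, and start from $y_i=\max(\omega,w_{ii}/2)$. Process the indices in uniformly random order. When v is processed, replace $y_u$ by $\max(y_u,w_{uv}-y_v)$ for every unprocessed u.

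Call an entry *violated* if $y_i+y_j<w_{ij}$, and *tight* if equality holds. Since y only increases, no entry ever becomes violated, and none is violated at the end.

A row that ends without a tight entry has $y_i=\omega$ and a zero diagonal. No two such rows are adjacent, by the choice of ω. A final simultaneous update $y_i\leftarrow\max_j(w_{ij}-y_j)$ changes only these rows. It gives each a tight entry and creates no violation, so all row norms are then 1.

Fix u, and let $Y_t$ count the violated entries in row u after t steps. Order these entries by increasing $w_{uv}-y_v$. If the column index of the ith is processed next, at least i of them cease to be violated. Hence

$$\mathbb E[Y_{t+1}\mid\text{first } t\text{ steps}]\le Y_t-Y_t^2/(2n).$$

By Jensen's inequality, $1/\mathbb EY_t$ increases by at least $1/(2n)$ at each step, as long as it is finite. Thus $\mathbb EY_t\le2n/t$, and the expected number of violated unordered pairs is at most $n^2/t$.

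Put $R=n^{1+\delta}$, $t_0=0$ and $t_\ell=\lceil R^{1-2^{-\ell}}\rceil$, so that $t_k=n$. Phase ℓ handles the block of positions $t_{\ell-1}+1,\dots,t_\ell$ in two passes.

The first pass stores the currently violated entries with both indices in the block. In phase 1, it stores all entries within the block, and also finds ω and the diagonal. The stored entries suffice to run the procedure within the block. The second pass applies the resulting updates to later indices. In phase k, it performs the final simultaneous update instead.

Phase 1 stores at most $t_1^2\le4R$ entries of the block. For $\ell\ge2$, two given unprocessed indices both fall in the block with probability at most $(t_\ell/n)^2$. The expected number stored is therefore at most $t_\ell^2/t_{\ell-1}\le4R$. We abort if a phase exceeds 40kR entries, which has total probability at most 1/10.

Each $y_i$ is a signed sum of at most n weights and one initial value, so it needs O(log n) bits. □

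**Corollary 1.** *Let n be large, $0\le\varepsilon<1/2$, and let the weights be as in Theorem 3. Consider randomized algorithms with $n\log^2n$ bits of memory that achieve $\sigma(DAD)\le\sigma(A)^\varepsilon$ with probability at least 9/10, for every input and every order of the entries. The least possible number of passes is*

$$\Theta\bigl(\min\{\log(1/\varepsilon),\ \log\log n\}\bigr).$$

*It is exactly $\lceil\log(1/\varepsilon)\rceil$ whenever this integer is at most $\frac13\log\log n$.*

*Proof.* For the upper bound, use either (1) or Theorem 3 with $k=\lceil\log(1+\log n)\rceil$, for which $n^\delta\le2$. Theorem 1 excludes every $k\le\frac13\log\log n$ with $2^{-k}>\varepsilon$. □

### 5.2 Other norms

For $1\le p<\infty$, let $\sigma_p$ be the spread of the row p-norms. After a step of the p-norm iteration of [12, Section 3], all entries have modulus at most 1, and every row has p-norm at least $\sigma_p(A)^{-1/2}$. By induction,

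$$\sigma_p(A^{(k)})\le n^{2/p}\,\sigma_p(A)^{2^{-k}}.$$

On the other hand, $n^{-1/p}\sigma\le\sigma_p\le n^{1/p}\sigma$. Every unsuccessful output in Theorems 1 and 2 therefore satisfies

$$\sigma_p(DAD)\ge n^{-2/p}\,\sigma_p(A)^{2^{-k}}.$$

Since ρ can be arbitrarily large for fixed n, the exponent $2^{-k}$ is optimal in every p-norm under the hypotheses of those theorems. This concerns the reduction of a large initial spread. It says nothing about the asymptotic 1-norm rates of [12].

## 6 Conclusion

We showed that one square root of the spread per sweep is the best worst-case guarantee for symmetric scaling, in three models and for the stated ranges of k. The iteration of Ruiz attains this guarantee while being deterministic and permutation independent. With near-linear memory and unordered entries, preserving symmetry raises the cost of exact scaling from two passes to Θ(log log n).

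Theorems 1 and 2 require very large matrices, and those of Theorem 1 are dense. They do not exclude faster methods for particular classes of sparse matrices. Theorems 1 and 3 have the same memory exponent for fixed k, but their pass counts differ by a factor of two. We do not know whether $n^{1+\delta+o(1)}$ bits suffice to improve on (1) in exactly k passes for every fixed k.

## A A general entropy bound

We prove Lemma 2. The analysis in [5] uses round elimination and message compression. We instead follow one random path, in the manner of the pointer chasing arguments of Nisan and Wigderson [14] and Guha and McGregor [10].

We use the standard rectangle property of deterministic protocols. Given any initial sequence of messages, the inputs $X_1,\dots,X_{k+1}$ remain independent, and the conditional law of $X_\ell$ changes only when processor ℓ speaks.

*Proof of Lemma 2.* For $1\le\ell\le k$, let $\Pi_\ell$ be the transcript just before processor ℓ speaks in round ℓ. Its last message is that of processor ℓ + 1.

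Choose $a_\ell\in S_\ell$ uniformly, independently of one another and of the inputs. Let $v_0$ be the root, and put

$$v_\ell=(v_{\ell-1},X_\ell(v_{\ell-1}),a_\ell).$$

Then $v_k$ is a uniformly random selected leaf. Let $f_\ell(\pi,v)$ be the total variation distance from uniform of the law of $X_\ell(v)$ given $\Pi_\ell=\pi$. Set $\eta_\ell=\mathbb Ef_\ell(\Pi_\ell,v_{\ell-1})$. Processor 1 has not spoken in $\Pi_1$, so $\eta_1=0$.

We claim that every function g with values in [0, 1] satisfies

$$\mathbb E\,g(\Pi_\ell,v_\ell)\le\eta_\ell+\Bigl(\frac1M\,\mathbb E\sum_vg(\Pi_\ell,v)^2\Bigr)^{1/2},\tag{5}$$

where the sum is over the nodes of depth ℓ.

The node $v_{\ell-1}$ is a function of $X_1,\dots,X_{\ell-1}$ and $a_1,\dots,a_{\ell-1}$. It is thus independent of $X_\ell$ given $\Pi_\ell$. Let $v'=(v_{\ell-1},t,a_\ell)$, where t is a fresh uniform element of $T_\ell$. The laws of $(\Pi_\ell,v_\ell)$ and $(\Pi_\ell,v')$ are then at total variation distance $\eta_\ell$.

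The tuple $(a_1,\dots,a_\ell,t)$ is uniform, independent of $\Pi_\ell$, and determined by $v'$. Therefore $\Pr(v'=v\mid\Pi_\ell)\le1/M$ for every v. The Cauchy–Schwarz inequality now gives (5).

Let $\ell<k$. Processor ℓ + 1 does not speak between the end of $\Pi_\ell$ and the end of $\Pi_{\ell+1}$. Hence $f_{\ell+1}(\Pi_{\ell+1},v)$ is a function $g(\Pi_\ell,v)$. By Pinsker's inequality and the independence of the pointers,

$$\mathbb E\sum_vg(\Pi_\ell,v)^2\le\sum_vI(X_{\ell+1}(v);\Pi_\ell)\le I(X_{\ell+1};\Pi_\ell)\le C,$$

where I denotes mutual information. Thus (5) gives $\eta_{\ell+1}\le\eta_\ell+\sqrt{C/M}$, and so $\eta_k\le(k-1)\sqrt{C/M}$.

Finally, order the leaves and put

$$g(\pi,v)=1-H\bigl(X_{k+1}(v)\mid(X_{k+1}(u))_{u<v},\ \Pi_k=\pi\bigr).$$

By the chain rule,

$$\mathbb E\sum_vg(\Pi_k,v)^2\le\mathbb E\sum_vg(\Pi_k,v)=I(X_{k+1};\Pi_k)\le C.$$

So (5) yields $\mathbb Eg(\Pi_k,v_k)\le k\sqrt{C/M}$.

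Given $\Pi,X_1,\dots,X_k$, the selected leaves are fixed, and $X_{k+1}$ has the same law as it has given $\Pi_k$. Since conditioning does not increase entropy, the chain rule gives

$$H(B\mid\Pi,X_1,\dots,X_k)\ge\mathbb E\sum_{v\text{ selected}}\bigl(1-g(\Pi_k,v)\bigr)=P\bigl(1-\mathbb Eg(\Pi_k,v_k)\bigr).$$

The lemma follows. □
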